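\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\EE{{\mathbb E}}
\def\NN{{\mathbb N}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\d{{\mathrm d}}
\def\ff{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bC{{\mathbf C}}
\def\bG{{\mathbf G}}
\def\bPhi{{\mathbf \Phi}}
\def\oDt{\overline{\Delta t}}
\def\eps{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Output-feedback stabilization of sampled-data systems with one multiplicative noise: a separation principle for generic linear plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

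\begin{abstract}
This paper studies stabilization of the $n$-dimensional plant $\d x=(Ax+Bu)\d t+Gx\,\d W$, with one Brownian motion $W$, by a computer that receives only samples of the output $y=Cx$. We prove a separation principle under an algebraic condition that holds, in particular, if $CGB\ne0$ or $\rank G\le1$. The plant can be made almost surely exponentially stable if and only if its unreachable and unobservable parts are so. These two parts also determine the optimal exponent, almost surely and in every moment of order $p<1$. Linear periodic controllers of order at most $6n$ approach the optimum under all sufficiently fast sampling sequences. Hence a generic plant can be given any decay rate, even if no controller stabilizes it in mean square. For such a plant, one controller achieves the rate for all noises $\theta\,\d t+\sigma\,\d W$ whose unknown adapted coefficients obey prescribed bounds, with $\sigma$ bounded away from zero. We also show that, for generic single-input plants with $n\ge2$, each sample yields a bounded amount of logarithmic decay, however short the sampling intervals are.
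\end{abstract}

\section{Introduction}

The theory of linear feedback rests on a simple description of what a controller can achieve. A deterministic plant can be stabilized from its output exactly when the modes that the input cannot reach and the modes that the output cannot see are stable. All the other modes can be made to decay at any rate \cite{wonham}. Actuation and measurement may therefore be examined separately, and the resulting controller may be run on a computer that samples fast enough.

This description is lost when a parameter of the plant fluctuates. With state-dependent white noise, a controllable plant may fail to be mean-square stabilizable even by state feedback. The exceptional plants that tolerate all noise intensities were studied by J.~L. and J.~C. Willems \cite{ww76,ww83}. Invariant-subspace conditions govern mean-square controllability \cite{bqt} and, by recent work of L\"u and Wang \cite{luwang}, stabilization at arbitrary mean-square rates. Output feedback is harder, because an observer would need the term $G\hat x\,\d W$ and the noise is not measured. The mean-square design conditions for estimation and for control are then coupled \cite{bernstein,hp}. In discrete time, multiplicative noise in the actuator \cite{ranade} or in the sensor \cite{ding} can defeat every controller, even in very weak senses of stability.

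Sampled-data stabilization of It\^o systems has been developed mainly for state feedback, see \cite{mao13,mao16,sun}. Cheng and Chen \cite{cheng} give an exact mean-square criterion for control-dependent noise. Huang \cite{huang} treats the plant and the computer as one cyber-physical system. For linear plants he obtains a state-feedback design, with a bound on the sampling intervals, in which almost sure stability is deduced from mean-square stability. He names observer-based control, where the separation principle may fail, as a direction for further work. This raises a basic question:

{\it which stochastic plants can a computer stabilize almost surely from samples of the output, and how fast?}

In this paper we answer the question for linear plants with one noise that satisfy Assumption~\ref{as:H} below. The assumption holds if $CGB\ne0$, and for all $A,B,C$ if $\rank G\le1$. We show that the deterministic description is then fully restored, almost surely and in all moments of order $p<1$ (Theorems~\ref{th:moment} and~\ref{th:as}). Linear periodic controllers approach the best exponent available to nonlinear controllers with unlimited memory. They need to know only bounds on the drift and on the nonvanishing intensity of the fluctuating parameter, so that they also stabilize a class of nonlinear plants (Corollary~\ref{co:lure}). Theorem~\ref{th:rate} relates the decay rate to the sampling intervals. To our knowledge, no necessary and sufficient condition for almost sure output-feedback stabilization of such plants has been published.

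The main idea is to let the plant itself perform the multiplication by $\d W$ that the controller cannot perform. A suitable loop through the plant turns an error into a fast geometric Brownian motion, which dies out. In this way the controller can move the state by a prescribed amount in a new direction, or learn a new component of it, in arbitrarily short time. These operations are then used to build further ones.

Several ingredients come from earlier work. Stabilization by noise and the use of small moments are classical \cite{khas,acw}. Enlarging a semigroup by limits of fast motions is a standard device of geometric control \cite{jurdjevic}, and our product formula is of Zeno type \cite{misra}. Periodic controllers are known to improve robustness \cite{kpt}. Miller \cite{miller} used linear periodic probing to make a deterministic plant multiply a signal by its own unknown gain. Our emulation step follows the comparison method of Mao \cite{mao16}.

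\section{A class of partially observed stochastic plants}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The letter $c$ denotes positive constants that may change from line to line. A sampling sequence is a deterministic sequence $0=t_0<t_1<\cdots$ with $t_k\to\infty$. We put $\oDt=\sup_k(t_{k+1}-t_k)$, and $t_*=t_k$ for $t\in[t_k,t_{k+1})$.

Fix a nonempty compact set $\Theta\subset\RR\times(\RR\setminus\{0\})$ and let $\sigma_0=\min\{|\sigma|:(\theta,\sigma)\in\Theta\}>0$. An \emph{admissible noise} consists of a filtered probability space $(\Omega,\ff,\{\ff_t\},\PP)$ with the usual conditions, a scalar $\{\ff_t\}$-Brownian motion $W$, and a process
\[
 \d Z(t)=\theta(t)\,\d t+\sigma(t)\,\d W(t),
\]
where $(\theta,\sigma)$ is progressively measurable with values in $\Theta$. The \emph{nominal case} is $\Theta=\{(0,1)\}$, that is, $Z=W$. We consider the plant
\begin{equation}\label{plant}
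 \d x=(Ax+Bu)\,\d t+Gx\,\d Z,\qquad y=Cx,
\end{equation}
with constant real matrices and $x(0)=x_0\in\RR^n$.

A \emph{sampled-data output feedback} is a sampling sequence together with a law $u(t)=\kappa_k(y(t_0),\dots,y(t_k))$ on $[t_k,t_{k+1})$, where the $\kappa_k$ are Borel maps. A \emph{linear periodic controller of order $d$} has a cyber state $\xi\in\RR^d$ and the form
\begin{equation}\label{controller}
 \begin{bmatrix}u(t)\\ \dot\xi(t)\end{bmatrix}
 =K(t_*)\begin{bmatrix}y(t_*)\\ \xi(t_*)\end{bmatrix},
\end{equation}
where $K$ is continuous and periodic. The values $\xi(t_k)$ obey a linear recursion, so \eqref{controller} with $\xi(0)=0$ is a sampled-data output feedback. Put $z=[x^T\;\xi^T]^T$ and
\begin{gather*}
 \bA=\diag(A,0),\quad \bG=\diag(G,0),\\
 \bB=\diag(B,I_d),\quad \bC=\diag(C,I_d).
\end{gather*}
The closed loop is
\begin{equation}\label{loop}
 \d z=[\bA z+\bB K(t_*)\bC z(t_*)]\,\d t+\bG z\,\d Z .
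\end{equation}

Let $X$ be a random matrix built from solutions of linear equations driven by $Z$, and thus defined for every admissible noise. We write
\[
 [X]_p=\sup\EE|X|^p,
\]
with the supremum over all admissible noises. For $p\le1$ this bracket is subadditive, and $[X]_p\le[X]_2^{p/2}$. Let $X^s$ denote $X$ computed from the shifted noise $Z(s+\cdot)-Z(s)$. The shifted noise stays admissible after conditioning on any event of $\ff_s$ of positive probability. Hence
\begin{equation}\label{cond}
 \EE\big[\,|X^s|^p\,\big|\,\ff_s\big]\le[X]_p .
\end{equation}
Consequently, the bracket of a product whose factors are computed on successive time intervals is at most the product of their brackets.

We use the canonical decomposition of bilinear realization theory \cite{dir}. Let $R$ be the smallest subspace that contains $\im B$ and is invariant under $A$ and $G$. Let $N$ be the largest subspace of $\ker C$ that is invariant under $A$ and $G$. The plant is \emph{minimal} if $R=\RR^n$ and $N=\{0\}$. This holds for every $G$ if $(A,B)$ is controllable and $(A,C)$ is observable. In general, the plant $(\bar A,\bar G,\bar B,\bar C)$ induced on $R/(R\cap N)$ is minimal, and we call it the \emph{minimal part}.

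Let $\Phi(t,s)$ be the transition matrix of \eqref{plant} with $u=0$. It leaves $R$ and $N$ invariant.

\begin{definition}
Let $\Psi(t)$ be the direct sum of the maps induced by $\Phi(t,0)$ on $\RR^n/R$ and on $N$. The hidden exponents of the plant are
\begin{equation}\label{hidden}
 \Lambda_p=\inf_{j\ge1}\frac{\ln[\Psi(j)]_p}{pj},\qquad
 \lambda=\inf_{j\ge1}\frac{\EE\ln|\Psi(j)|}{j},
\end{equation}
where $j$ is an integer and $\lambda$ refers to the nominal case. Both are $-\infty$ for a minimal plant.
\end{definition}

By \eqref{cond}, for every $\nu>\Lambda_p$ there is $c$ such that
\begin{equation}\label{hidden-bound}
 [\Psi(t)]_p\le c\,e^{p\nu t}\qquad\forall\,t\ge0 .
\end{equation}
In the nominal case, $\Psi(j)$ is a product of independent identically distributed matrices with integrable norm. The Furstenberg--Kesten theorem \cite{fk} then gives $j^{-1}\ln|\Psi(j)|\to\lambda$ almost surely (a.s.).

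Let $V_*$ be the smallest space of column vectors that contains $\im\bar B$, and $F_*$ the smallest space of row vectors that contains the rows of $\bar C$, such that
\begin{equation}\label{closure}
\begin{aligned}
 v\in V_*,\ \bar Gv=0\ &\Rightarrow\ \bar Av\in V_*,\\
 f\in F_*,\ f\bar G=0\ &\Rightarrow\ f\bar A\in F_* .
\end{aligned}
\end{equation}
These are conditioned invariant subspaces \cite{basile}. Each is found in at most $n$ steps of linear algebra.

\begin{assumption}\label{as:H}
Either $\bar G=0$, or $f\bar Gv\ne0$ for some $f\in F_*$ and $v\in V_*$.
\end{assumption}

\begin{lemma}\label{le:H}
Assumption~\ref{as:H} holds in each of the following cases: {\rm(i)} $CGB\ne0$; {\rm(ii)} $\rank G\le1$; {\rm(iii)} $C$ is injective or $B$ is surjective.
\end{lemma}

\begin{proof}
Case (i) follows from $\bar C\bar G\bar B=CGB$. For the others, let $\bar G\ne0$. If $\bar GV_*=\{0\}$, then $V_*$ is invariant under $\bar A$ and $\bar G$. By minimality it is the whole space, which contradicts $\bar G\ne0$. So $\bar GV_*\ne\{0\}$, and similarly $F_*\bar G\ne\{0\}$. This settles (iii), where $F_*$ or $V_*$ is the whole space. It also settles (ii), since for a matrix of rank one, $f\bar G\ne0$ and $\bar Gv\ne0$ imply $f\bar Gv\ne0$.
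\end{proof}

In particular, for any numbers of states, inputs and outputs, all plants outside a proper algebraic set are minimal and satisfy Assumption~\ref{as:H}. This is the sense in which we use the word generic.

\section{Fast contraction by linear output feedback}

In this section we fix $p\in(0,1)$ and work without sampling. A \emph{gain of duration $T>0$} is a continuous matrix function $K$ on $[0,T]$ with $K(0)=K(T)=0$. Gains can be concatenated. We write $\Phi_K=X(T)$, where
\begin{equation}\label{analog}
 \d X=(\bA+\bB K(t)\bC)X\,\d t+\bG X\,\d Z,\quad X(0)=I .
\end{equation}
For $K=0$ the transition matrix is $\bPhi(t,s)=\diag(\Phi(t,s),I_d)$.

We repeatedly use a standard consequence of the Gronwall inequality. If the bounded progressively measurable coefficients of two linear It\^o equations differ by at most $\eps$, then their solutions from the same initial value differ by $O(\eps)$ in $L^2$ on a fixed interval. The constant depends only on the bounds, the initial value and the interval. We call this the \emph{perturbation estimate}.

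\begin{definition}
A constant matrix $M$ of size $n+d$ is \emph{instantaneous} if, for every $\eta>0$, there is a gain $K$ of duration at most $\eta$ with $[\Phi_K-M]_p\le\eta$. The set of such matrices is denoted by $\cS$.
\end{definition}

Our aim is to show that $0\in\cS$. A \emph{schedule of length $\ell\delta$}, with $\ell\in\NN$ and $\delta\ge0$, is a product
\[
 Y=M_\ell\,\bPhi(\ell\delta,(\ell-1)\delta)\,M_{\ell-1}\cdots M_1\,\bPhi(\delta,0)\,M_0
\]
with all $M_i\in\cS$.

\begin{lemma}\label{le:semigroup}
{\rm(i)} The set $\cS$ is closed and contains $\exp(\bB K_0\bC)$ for every constant matrix $K_0$.

{\rm(ii)} If for every $\eta>0$ there is a schedule $Y$ of length at most $\eta$ with $[Y-M]_p\le\eta$, then $M\in\cS$. In particular, $\cS$ is closed under multiplication.
\end{lemma}

\begin{proof}
(i) Closedness follows from subadditivity of the bracket. Take $K(t)=T^{-1}\beta(t/T)K_0$ with $\beta(s)=6s(1-s)$. In the time $s=t/T$, equation \eqref{analog} has drift coefficient $\beta(s)\bB K_0\bC+O(T)$ and diffusion coefficient $O(\sqrt T)$. Since $\int_0^1\beta=1$, the perturbation estimate gives the claim as $T\to0$.

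(ii) Fix a schedule $Y$. For each $i$, choose a gain $K_i$ of duration at most $\eta'\le1$ with $[\Phi_{K_i}-M_i]_p\le\eta'$. Let $K$ consist of $K_0,\dots,K_\ell$, separated by intervals of length $\delta$ on which $K=0$.

Given an admissible noise $Z$, delete the intervals occupied by the $K_i$ and join the remaining increments. The result $\tilde Z$ is admissible for the correspondingly time-changed filtration. Let $\tilde Y$ be the schedule computed from $\tilde Z$. Then $\Phi_K-\tilde Y$ is a telescoping sum of $\ell+1$ products, each with one factor $\Phi_{K_i}-M_i$. By \eqref{cond}, $\EE|\Phi_K-\tilde Y|^p\le c\eta'$, where $c$ depends on the schedule but not on $\eta'$ or $Z$. Thus
\[
 [\Phi_K-M]_p\le[Y-M]_p+c\eta',
\]
and $K$ has duration at most $\ell\delta+(\ell+1)\eta'$. It remains to take $\eta'$ small. Products correspond to $\delta=0$.
\end{proof}

The next lemma produces new instantaneous matrices from old ones. Its first rule uses the noise and its second rule uses the drift.

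\begin{lemma}\label{le:rules}
Let $P^2=P$. Suppose that for every $\rho\ge1$ there are $U_\rho,U'_\rho\in\cS$ with
\begin{equation}\label{UU}
 U'_\rho U_\rho=P,\qquad U_\rho P=U_\rho,\qquad PU'_\rho=U'_\rho .
\end{equation}
Put $A_\rho=U'_\rho\bA U_\rho$ and $G_\rho=U'_\rho\bG U_\rho$, and let $\rho\to\infty$.

{\rm(a)} If $A_\rho=O(\rho)$ and $G_\rho=\rho Q+O(1)$ with $Q^2=Q$, then $P-Q\in\cS$.

{\rm(b)} If $A_\rho=\rho L+O(1)$ with $L^2=0$ and $G_\rho=O(1)$, then $P+L\in\cS$.
\end{lemma}

\begin{proof}
Let $X_\rho$ solve
\[
 \d X_\rho=A_\rho X_\rho\,\d t+G_\rho X_\rho\,\d Z,\qquad X_\rho(0)=P .
\]
We first show that, for fixed $\rho$ and $\tau>0$, schedules of length $\tau$ approximate $X_\rho(\tau)$ in $[\,\cdot\,]_2$. Drop the index $\rho$ from $U$ and $U'$. On the grid of step $\delta=\tau/\ell$, define $Y(0)=P$ and
\[
 Y(t)=U'J(t),\qquad J(t)=\bPhi(t,i\delta)\,U\,Y(i\delta)
\]
for $i\delta<t\le(i+1)\delta$. By \eqref{UU}, $Y$ is continuous and $Y(\tau)$ is a schedule. Moreover,
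\[
 \d Y=U'\bA J\,\d t+U'\bG J\,\d Z .
\]
Since $\EE|J(t)|^2\le c\,\EE|Y(i\delta)|^2$, the Gronwall inequality bounds $\EE|Y(t)|^2$ on $[0,\tau]$, uniformly in $\ell$ and in the noise. As $(I-UU')U=0$,
\[
 J(t)-UY(t)=(I-UU')\,(\bPhi(t,i\delta)-I)\,U\,Y(i\delta),
\]
which has mean square $O(\delta)$. A second use of the Gronwall inequality gives $[Y(\tau)-X_\rho(\tau)]_2=O(\delta)$.

By Lemma~\ref{le:semigroup}(ii), it now suffices to approximate the asserted matrices by $X_\rho(\tau)$ with $\tau$ small. Note that $Q=PQP$ and $L=PLP$, by \eqref{UU}.

(a) In the time $s=\rho^2t$, the equation for $X_\rho$ is driven by the Brownian motion $\tilde W(s)=\rho W(s/\rho^2)$. Its drift coefficient is $O(1/\rho)$ and its diffusion coefficient is $\tilde\sigma Q+O(1/\rho)$, where $\tilde\sigma(s)=\sigma(s/\rho^2)$. For fixed $s$, the perturbation estimate shows that $X_\rho(s/\rho^2)$ is within $O(1/\rho)$ in $L^2$ of $P-Q+\mathcal E(s)Q$, where
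\[
 \mathcal E(s)=\exp\Big(\int_0^s\tilde\sigma\,\d\tilde W-\frac12\int_0^s\tilde\sigma^2\,\d r\Big).
\]
Now $\mathcal E^p$ is an exponential martingale multiplied by $\exp(-\frac12p(1-p)\int\tilde\sigma^2\d r)$. Hence
\begin{equation}\label{gbm}
 \EE\,\mathcal E(s)^p\le e^{-p(1-p)\sigma_0^2s/2}.
\end{equation}
All these bounds are uniform in the noise. Choose first $s$ and then $\rho$ large.

(b) In the time $s=\rho t$, the drift coefficient is $L+O(1/\rho)$ and the diffusion coefficient is $O(\rho^{-1/2})$. So $X_\rho(1/\rho)$ tends to $e^LP=P+L$ in $[\,\cdot\,]_2$.
\end{proof}

\begin{theorem}\label{th:contract}
Suppose that the plant \eqref{plant} is minimal and satisfies Assumption~\ref{as:H}. Let $d=6n$ and $p\in(0,1)$. For every $\eta>0$ there is a gain $K$ of duration at most $\eta$ such that $[\Phi_K]_p\le\eta$.
\end{theorem}

\begin{proof}
We regard the coordinates of $\xi$ as registers, with unit vectors $e_1,\dots,e_d\in\RR^{n+d}$. Columns $v\in\RR^n$ and rows $f\in\RR^{1\times n}$ are extended by zeros. Thus $e_i^Tv=0$ and $fe_i=0$, and $Me_i=0$ and $e_i^TM=0$ for $M\in\{\bA,\bG\}$. For $0\le r\le d$, let $E_r$ be the coordinate projection that keeps $x$ and the first $r$ registers. For $1\le r\le d$, define
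\begin{align*}
 V_r&=\{v:\ E_r+s\,ve_i^T\in\cS\ \ \forall\,s\in\RR,\ i\le r\},\\
 F_r&=\{f:\ E_r+s\,e_if\in\cS\ \ \forall\,s\in\RR,\ i\le r\}.
\end{align*}
So $V_r$ consists of the directions along which the content of a register can be \emph{written} into the plant. Likewise, $F_r$ consists of the functionals that can be \emph{read} into a register. The last $d-r$ registers serve as work space. The proof has five steps.

{\it Step 1: Elementary operations.}
We have $E_r=\lim_{s\to\infty}e^{-s(I-E_r)}\in\cS$ by Lemma~\ref{le:semigroup}(i). Let $v\in\im B$, let $f$ be in the row space of $C$, and let $i\ne j$. The matrices $ve_i^T$, $e_if$ and $e_ie_j^T$ have square zero and are of the form $\bB K_0\bC$. Taking exponentials and multiplying by $E_r$, we see that $V_r\supset\im B$, that $F_r$ contains the rows of $C$, and that
\[
 E_r+s\,e_ie_j^T\in\cS\qquad(i,j\le r,\ i\ne j).
\]
Multiplication of the defining matrices shows that $V_r$ and $F_r$ are subspaces. Multiplication by $E_r$ shows that $V_{r+1}\subset V_r$ and $F_{r+1}\subset F_r$.

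{\it Step 2: Writing through the noise.} We claim that
\begin{equation}\label{writeG}
 v\in V_{r+2},\ f\in F_{r+2},\ fGv=1\ \Rightarrow\ Gv\in V_r .
\end{equation}
Put $a=e_{r+1}$, $b=e_{r+2}$, $g=f-a^T$ and $P=E_{r+1}$. The matrices
\begin{align*}
 U_\rho&=(E_{r+2}+\rho vb^T)(E_{r+2}+bf)(E_{r+2}-ba^T)P\\
       &=P+(\rho v+b)g,\\
 U'_\rho&=P(E_{r+2}-\rho vb^T)=P-\rho vb^T
\end{align*}
belong to $\cS$ and satisfy \eqref{UU}. They give
\[
 A_\rho=\bA+\rho(Av)g,\qquad G_\rho=\bG+\rho(Gv)g .
\]
Since $gGv=1$, the matrix $Q=(Gv)g$ is a projection. By Lemma~\ref{le:rules}(a), $E_{r+1}-(Gv)g\in\cS$. For $i\le r$ and $s\in\RR$, the matrix
\[
 D=(E_{r+1}+af)(E_{r+1}+s\,ae_i^T)E_r=E_r+a(f+se_i^T)
\]
belongs to $\cS$, and $gD=-se_i^T$. Therefore
\[
 E_r\big(E_{r+1}-(Gv)g\big)D=E_r+s(Gv)e_i^T\in\cS,
\]
which proves \eqref{writeG}.

{\it Step 3: Writing through the drift.} We claim that
\begin{multline}\label{writeA}
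 v,\,Gv\in V_{r+1},\quad f\in F_{r+1},\quad (fGv)\,Gv=Gv\\
 \Rightarrow\ Av\in V_r .
\end{multline}
Put $a=e_{r+1}$ and $P=E_r$, and fix $i\le r$ and $s\in\RR$. The matrices
\begin{align*}
 D&=(E_{r+1}+af)P=P+af,\\
 D'&=P\big(E_{r+1}+(Gv)a^T\big)(E_{r+1}-af)\\
   &=P-(Gv)(f-a^T)
\end{align*}
belong to $\cS$, and $D'D=P$. Hence
\[
 U_\rho=D(P+\rho s\,ve_i^T),\qquad U'_\rho=(P-\rho s\,ve_i^T)D'
\]
belong to $\cS$ and satisfy \eqref{UU}. For $M\in\{\bA,\bG\}$,
\[
 U'_\rho MU_\rho=\big(P-(Gv)f\big)\,M\,(P+\rho s\,ve_i^T).
\]
By hypothesis, $(P-(Gv)f)Gv=0$, so $G_\rho$ does not depend on $\rho$. Also,
\[
 A_\rho=\rho s\,we_i^T+O(1),\qquad w=Av-(fAv)\,Gv .
\]
Lemma~\ref{le:rules}(b) gives $w\in V_r$. Since $Gv\in V_r$, this proves \eqref{writeA}.

{\it Step 4: Reading.}
Steps 2 and 3 use only the matrices of Step 1, closure under multiplication, and Lemma~\ref{le:rules}. The set $\{M^T:M\in\cS\}$ has these same properties with $(A^T,G^T,C^T,B^T)$ in place of $(A,G,B,C)$. In Lemma~\ref{le:rules}, transposition simply exchanges the roles of $U_\rho$ and $U'_\rho$. Hence the transposes of \eqref{writeG} and \eqref{writeA} hold too.

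We combine the four implications, using $f=0$ in \eqref{writeA} when $Gv=0$, and similarly for its transpose. For $v\in V_{r+3}$ and $f\in F_{r+3}$ we obtain
\begin{subequations}\label{grow}
\begin{align}
 Gv=0\ &\Rightarrow\ Av\in V_r,\label{grow-a}\\
 fG=0\ &\Rightarrow\ fA\in F_r,\label{grow-b}\\
 fGv\ne0\ &\Rightarrow\ Av,Gv\in V_r,\ \ fA,fG\in F_r .\label{grow-c}
\end{align}
\end{subequations}

{\it Step 5: Every direction can be read and written.}
The number $\dim V_r+\dim F_r$ is monotone in $r$ and lies between $2$ and $2n$. So it takes the same value at two consecutive terms of the $2n$ indices $1,4,\dots,6n-2$. Thus, for some $r$,
\[
 V_{r+3}=V_r=:V,\qquad F_{r+3}=F_r=:F .
\]
We show that $V$ and $F$ are invariant under $A$ and $G$. If $G=0$, this follows from \eqref{grow-a} and \eqref{grow-b}. Otherwise these two implications give $V\supset V_*$ and $F\supset F_*$. By Assumption~\ref{as:H}, the bilinear form $fGv$ is then nonzero on $F\times V$. The vectors $v\in V$ with $FGv\ne\{0\}$ form the complement of a proper subspace, so they span $V$. By \eqref{grow-c}, $AV\subset V$ and $GV\subset V$. In the same way, $FA\subset F$ and $FG\subset F$.

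By minimality, $V_1=\RR^n$ and $F_1=\RR^{1\times n}$. So, for all $v$ and $f$,
\[
 E_0(E_1-ve_1^T)(E_1+e_1f)E_0=E_0-vf\in\cS .
\]
Let $v$ run through the standard basis of $\RR^n$, with $f=v^T$. The product of these $n$ matrices is zero. Hence $0\in\cS$, which is the assertion.
\end{proof}

\begin{remark}
The controller never forms an estimate of $W$. In Step 2 it holds an offset $\rho v(gz)$ in the plant. To leading order, the error $gz$ then obeys $\d(gz)=\rho\,gz\,\d Z$ and dies out. Its path is random, but its total change is prescribed, and so is the total displacement along $Gv$. In Step 3 the noise caused by the offset is measured through $f$ and cancelled along $Gv$. The conditions $p<1$ and $\sigma_0>0$ enter through \eqref{gbm}.
\end{remark}

\section{Stability and stabilization of sampled-data systems}

\subsection{Controller emulation}

A gain that contracts in a small moment can be implemented under any sufficiently fast sampling sequence. The sampling need not be synchronized with the period of the gain.

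\begin{lemma}\label{le:emul}
Let $p\in(0,1)$ and $\mu\in\RR$. Let $K$ be a gain of duration $T$ with $[\Phi_K]_p<e^{p\mu T}$, extended periodically. There are $h,c>0$ such that \eqref{loop} satisfies
\begin{equation}\label{decay}
\begin{gathered}
 \EE|z(t)|^p\le c\,e^{p\mu t}|z(0)|^p\quad\forall\,t\ge0,\\
 \limsup_{t\to\infty}\frac1t\ln|z(t)|\le\mu\quad\text{a.s.}
\end{gathered}
\end{equation}
for every $z(0)\in\RR^{n+d}$, every admissible noise and every sampling sequence with $\oDt\le h$. This remains true if $A$ and $G$ in \eqref{loop} are changed by at most $h$ in norm.
\end{lemma}

The proof is given in the Appendix.

\subsection{The separation principle}

\begin{theorem}\label{th:moment}
Let Assumption~\ref{as:H} hold and let $p\in(0,1)$.

{\rm(i)} For every real $\mu>\Lambda_p$ there are a linear periodic controller of order at most $6n$ and $h,c>0$ such that \eqref{decay} holds for every initial state, every admissible noise and every sampling sequence with $\oDt\le h$. For a minimal plant, every real $\mu$ is allowed.

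{\rm(ii)} Suppose that some sampled-data output feedback achieves $\EE|x(t)|^p\le c(x_0)e^{p\mu t}$ for all $x_0$, all $t\ge0$ and all admissible noises. Then $\mu\ge\Lambda_p$.
\end{theorem}

\begin{proof}
(i) Choose $\nu$ with $\Lambda_p<\nu<\mu$. Theorem~\ref{th:contract}, applied to the minimal part, gives a gain $K$ of duration $T\le1$ whose transition matrix $\bar\Phi_K$ for that part satisfies
\[
 [\bar\Phi_K]_p\le e^{-p|\nu|}\le e^{p\nu T}.
\]
If the minimal part has dimension zero, take $d=0$, $K=0$ and $T=1$.

Apply $K$ to the full plant. The subspaces
\[
 (R\cap N)\times\{0\}\ \subset\ R\times\RR^d\ \subset\ \RR^{n+d}
\]
are invariant for \eqref{analog}. So $\Phi_K$ is block triangular with three diagonal blocks. They are the free motion on $R\cap N$, the matrix $\bar\Phi_K$, and the free motion on $\RR^n/R$.

Let $K_\ell$ consist of $\ell$ repetitions of $K$. Each block of $\Phi_{K_\ell}$ is a sum of at most $\ell^2$ products. Each product has at most two off-diagonal factors, which separate at most three runs of diagonal blocks of one type. By \eqref{cond} and \eqref{hidden-bound}, a run of $j$ blocks has bracket at most $c\,e^{p\nu jT}$. Therefore, with $c$ independent of $\ell$,
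\[
 [\Phi_{K_\ell}]_p\le c\,\ell^2e^{p\nu\ell T}.
\]
For large $\ell$ this is less than $e^{p\mu\ell T}$, and Lemma~\ref{le:emul} applies to $K_\ell$.

(ii) Write $x(t;x_0)$ for the closed-loop solution. Since $\im B\subset R$,
\begin{equation}\label{unreach}
 x(t;x_0)-\Phi(t,0)x_0\in R .
\end{equation}
Now let $x_0\in N$. By induction over the sampling intervals, the initial states $x_0$ and $0$ produce the same outputs and the same inputs. Hence
\begin{equation}\label{unobs}
 x(t;x_0)-x(t;0)=\Phi(t,0)x_0\qquad\forall\,x_0\in N .
\end{equation}
Apply \eqref{unreach} to a basis of $\RR^n$ and \eqref{unobs} to a basis of $N$. This gives $[\Psi(t)]_p\le c\,e^{p\mu t}$, and so $\Lambda_p\le\mu$.
\end{proof}

We say that a feedback makes the plant \emph{almost surely exponentially stable} if, for every $x_0$,
\[
 \chi(x_0):=\limsup_{t\to\infty}\frac1t\ln|x(t;x_0)|<0\quad\text{a.s.}
\]
It \emph{achieves the exponent $\mu$} if $\chi(x_0)\le\mu$ a.s.\ for every $x_0$.

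\begin{theorem}\label{th:as}
Consider the nominal case and let Assumption~\ref{as:H} hold. The following are equivalent.

{\rm(i)} Some sampled-data output feedback makes the plant almost surely exponentially stable.

{\rm(ii)} Some linear periodic controller of order at most $6n$ does so for all sampling sequences with $\oDt$ small enough.

{\rm(iii)} $\lambda<0$.

{\rm(iv)} Statement {\rm(i)} holds both for the fully measured plant $(A,G,B,I_n)$ and for the fully actuated plant $(A,G,I_n,C)$.

Moreover, $\lambda$ is the infimum of the exponents achieved by sampled-data output feedbacks, and also of those achieved by linear periodic controllers.
\end{theorem}

\begin{proof}
For an integrable random variable $X\ge0$, the quantity $p^{-1}\ln\EE X^p$ decreases to $\EE\ln X$ as $p\downarrow0$. Exchanging the infima over $j$ and $p$ in \eqref{hidden} gives $\lambda=\inf_{0<p<1}\Lambda_p$. By Theorem~\ref{th:moment}(i), every $\mu>\lambda$ is achieved by a linear periodic controller under all sufficiently fast sampling sequences.

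Conversely, take any sampled-data output feedback. Let $x_0$ run through a finite set that contains $0$, a basis of $\RR^n$ and a basis of $N$. By \eqref{unreach}, \eqref{unobs} and the Furstenberg--Kesten theorem, $\max_{x_0}\chi(x_0)\ge\lambda$ a.s. This proves the last assertion and the equivalence of (i), (ii) and (iii).

Finally, $\lambda$ is the maximum of the top Lyapunov exponents of the free motions on $\RR^n/R$ and on $N$. These are the hidden exponents of the two plants in (iv). Both plants satisfy Assumption~\ref{as:H} by Lemma~\ref{le:H}. So (iii) and (iv) are equivalent.
\end{proof}

The processes $\theta$ and $\sigma$ may depend on the state. Theorem~\ref{th:moment} therefore applies to nonlinear plants as well.

\begin{corollary}\label{co:lure}
Let $(A,B)$ be controllable and $(A,C)$ observable. Fix $b\in\RR^n$, $g\in\RR^{1\times n}$, $0<\sigma_0\le L$, $p\in(0,1)$ and $\mu\in\RR$. There are a linear periodic controller and $h,c>0$ with the following property. For all Borel functions $\varphi,\psi$ with
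\[
 |\varphi(x,u,t)|\le L|gx|,\quad \sigma_0|gx|\le|\psi(x,u,t)|\le L|gx|,
\]
every solution of the closed loop formed with
\[
 \d x=[Ax+Bu+b\varphi]\,\d t+b\psi\,\d W,\qquad y=Cx,
\]
satisfies \eqref{decay} whenever $\oDt\le h$.
\end{corollary}

\begin{proof}
Let $G=bg$ and $\Theta=\{(\theta,\sigma):|\theta|\le L,\ \sigma_0\le|\sigma|\le L\}$. The plant \eqref{plant} is minimal, and Assumption~\ref{as:H} holds by Lemma~\ref{le:H}(ii). Along a solution, put $(\theta,\sigma)=(\varphi,\psi)/(gx)$ when $gx\ne0$, and $(\theta,\sigma)=(0,\sigma_0)$ otherwise. The solution then solves \eqref{loop} for an admissible noise, and Theorem~\ref{th:moment}(i) applies.
\end{proof}

\subsection{Decay rate and sampling intervals}

A deterministic plant admits deadbeat control, so a few samples can give unlimited decay. For many stochastic plants each sample gives only a bounded amount, however short the intervals are. This is a counterpart, uniform in the sampling period, of the finite control capacity of scalar discrete-time systems in \cite{ranade}.

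\begin{theorem}\label{th:rate}
Consider the nominal case.

{\rm(i)} Suppose that a proper subspace $S\supset\im B$ satisfies
\begin{equation}\label{obstruction}
 v\in S,\ Gv\in S\ \Rightarrow\ Av\in S .
\end{equation}
There are $h_0,c_0>0$ such that, for every $x_0\notin S$, every sampling sequence with $\oDt\le h_0$, and every input that is constant and $\ff_{t_k}$-measurable on each $[t_k,t_{k+1})$,
\[
 \liminf_{k\to\infty}\frac1k\ln|x(t_k)|\ge-c_0\quad\text{a.s.}
\]

{\rm(ii)} Suppose that $R=\RR^n$ and $C=I_n$. There are $h_1,\gamma_1>0$ such that, for each $\gamma\ge\gamma_1$, some linear periodic controller achieves the exponent $-\gamma$ whenever $\oDt\le h_1/\gamma$.
\end{theorem}

\begin{proof}
Steps 1--3 prove (i), and Step 4 proves (ii).

{\it Step 1: A mean-square bound.}
Let $\Pi$ be the orthogonal projection onto $S^\perp$ and put $q=\Pi x$. Then $\d q=\Pi Ax\,\d t+\Pi Gx\,\d W$. By \eqref{obstruction}, $\Pi x=\Pi Gx=0$ implies $\Pi Ax=0$. Hence $|\Pi Ax|\le c(|q|+|\Pi Gx|)$, and
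\[
 2q^T\Pi Ax+|\Pi Gx|^2\ge-c|q|^2 .
\]
Consider one sampling interval $[0,h]$ with $h\le1$ and deterministic $x(0)$ and $u$. The It\^o formula gives
\begin{equation}\label{ms}
 \EE|q(t)|^2\le c\,\EE|q(h)|^2,\qquad0\le t\le h .
\end{equation}

{\it Step 2: A reverse H\"older inequality.}
On this interval, $\zeta=[x^T\;u^T]^T$ solves a linear equation $\d\zeta=M_0\zeta\,\d t+M_1\zeta\,\d W$, and $q=\Pi'\zeta$ with $\Pi'=[\Pi\;\,0]$. For a word $\alpha$ in the letters $0,1$, let $M_\alpha$ be the matrix product and $I_\alpha(t)$ the corresponding iterated It\^o integral \cite[Ch.~5]{kp}. Its weight $|\alpha|$ counts each $0$ twice and each $1$ once.

Choose $\ell$ so large that $\bigcap_{|\alpha|\le\ell}\ker\Pi'M_\alpha$ equals the intersection over all words. Put
\[
 \nu_h^2=\sum_{|\alpha|\le\ell}h^{|\alpha|}\,|\Pi'M_\alpha\zeta(0)|^2 .
\]
The intersection is invariant under $M_0$ and $M_1$. So the equation passes to the quotient space, on which $\nu_1$ is a norm. Iterating the integral equation gives
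\[
 q(t)=\sum_{|\alpha|\le\ell}I_\alpha(t)\,\Pi'M_\alpha\zeta(0)+r(t).
\]
Here $r$ is a finite sum of iterated integrals of weight at least $\ell+1$, with integrands $\Pi'M_\alpha\zeta(\cdot)$. By the Burkholder--Davis--Gundy inequality, for $t\le h$,
\[
 \|r(t)\|_{L^4}\le c\,h^{(\ell+1)/2}\nu_1\le c\sqrt h\,\nu_h .
\]

The $I_\alpha$ are linearly independent in $L^2([0,1]\times\Omega)$. Indeed, if a linear combination vanishes, so do its initial value and its $\d t$ and $\d W$ integrands, and induction on the length of the words applies. By Brownian scaling, there is therefore $h_0\in(0,1]$ such that, for $h\le h_0$,
\[
 \|q(h)\|_{L^4}^2\le c\,\nu_h^2\le\frac ch\int_0^h\EE|q(t)|^2\,\d t .
\]
With \eqref{ms}, this gives $\kappa\ge1$ such that
\begin{equation}\label{rh}
 \EE|q(h)|^4\le\kappa\,\big(\EE|q(h)|^2\big)^2
\end{equation}
for all $h\in[0,h_0]$ and all $\zeta(0)$.

{\it Step 3: A negative moment.}
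We use a stopping argument familiar from the theory of martingale weights \cite{kazamaki}. Let $q(0)\ne0$ and $m(t)=\EE[\,|q(h)|^2\,|\,\ff_t]$. This is a continuous martingale, and $m(0)\ge|q(0)|^2/c$ by \eqref{ms}. Let $\tau_i$ be the first time in $[0,h]$ at which $m=2^{-i}m(0)$, with $\tau_i=\infty$ if there is none. On $\{\tau_i\le h\}$, optional stopping, the Cauchy--Schwarz inequality, the strong Markov property and \eqref{rh} give
\[
 m(\tau_i)\le\tfrac12m(\tau_i)+\sqrt\kappa\,m(\tau_i)\,\PP(\tau_{i+1}=\infty\,|\,\ff_{\tau_i})^{1/2}.
\]
It follows that
\[
 \PP\big(m(h)\le2^{-i}m(0)\big)\le\PP(\tau_i\le h)\le\Big(1-\frac1{4\kappa}\Big)^i .
\]
Choose $\beta>0$ with $2^\beta(1-\frac1{4\kappa})<1$. Then
\[
 \EE|q(h)|^{-2\beta}\le c_1|q(0)|^{-2\beta},
\]
with $c_1>1$ independent of $h\le h_0$ and of $\zeta(0)$. Conditioning at the successive sampling instants gives $\EE|q(t_k)|^{-2\beta}\le c_1^k|q(0)|^{-2\beta}$. Since $|x|\ge|q|$, the Borel--Cantelli lemma proves (i) with $c_0=(\ln c_1)/(2\beta)$.

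{\it Step 4: Scaling.}
Put $S_{-1}=\{0\}$, $S_0=\im B$ and
\[
 S_i=S_{i-1}+GS_{i-1}+AS_{i-2}\qquad(i\ge1).
\]
These spaces increase to $R=\RR^n$. Let $\Pi_i$ be the orthogonal projection onto $H_i=S_i\cap S_{i-1}^\perp$, and let $D_\eps=\sum_i\eps^i\Pi_i$. Substitute
\[
 x(t)=D_\eps\tilde x(t/\eps^2),\qquad u(t)=\eps^{-2}\tilde u(t/\eps^2).
\]
This gives a nominal plant with matrices $\eps^2D_\eps^{-1}AD_\eps$, $\eps D_\eps^{-1}GD_\eps$ and $B$. Since $AS_i\subset S_{i+2}$ and $GS_i\subset S_{i+1}$, the first two converge, as $\eps\to0$, to
\[
 A^0=\sum_i\Pi_{i+2}A\Pi_i,\qquad G^0=\sum_i\Pi_{i+1}G\Pi_i .
\]
Applying $\Pi_i$ to the definition of $S_i$ gives $H_i=G^0H_{i-1}+A^0H_{i-2}$ for $i\ge1$, with $H_{-1}=\{0\}$. So $(A^0,G^0,B,I_n)$ is minimal.

Apply Theorem~\ref{th:contract} to this plant, and then Lemma~\ref{le:emul} with $\mu=-1$. We obtain one controller and one sampling bound $h_1$ that work for all the scaled plants with $\eps$ small. In the original variables, this is a linear periodic controller that achieves the exponent $-\eps^{-2}$ whenever $\oDt\le h_1\eps^2$.
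\end{proof}

\begin{remark}
If there is one input and $GB\notin\im B$, then $S=\im B$ satisfies \eqref{obstruction}. This is the generic situation for single-input plants with $n\ge2$. By (i), a sampling period $h\le h_0$ can give the exponent $-\gamma$ only if $h\le c_0/\gamma$. By (ii), this order is exact when the state is measured and $R=\RR^n$. We do not claim that it is attained for a general output.
\end{remark}

\section{Illustrative examples}

{\bf Example 1.} The first plant in \cite[Example~1]{huang} has
\[
 A=\begin{bmatrix}1&-1\\1&-5\end{bmatrix},\quad
 G=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\quad
 B=\begin{bmatrix}1\\0\end{bmatrix},
\]
with $Z=W$. It is stabilized there from samples of the whole state. The drift of $x_2^2$ is $x_1^2-9x_2^2$. So every sampled-data controller leaves $\EE x_2(t)^2\ge e^{-9t}x_2(0)^2$. If $A$ is replaced by $A+5I_2$, the drift becomes $x_1^2+x_2^2$, and mean-square stabilization is impossible.

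Now measure only $y=x_1$, or only $y=x_2$. In either case both plants are minimal and $CGB=1$. By Theorem~\ref{th:moment}, each can be given any decay rate, almost surely and in any fixed moment of order $p<1$.

{\bf Example 2.} Consider an actuator with an uncertain gain,
\[
 \dot x_1=u,\qquad \d x_2=[x_2+(1+\theta(t))x_1]\,\d t+\sigma x_1\,\d W,
\]
with $y=x_2$ and $|\theta(t)|\le L$, where $L\ge1$. The gain $1+\theta(t)$ may vanish, and for $L>1$ it may change sign, in response to the past of the loop. The plant is minimal and $CGB=1$. For every constant $\sigma\ne0$, however small, Theorem~\ref{th:moment} gives one controller that achieves a prescribed rate against all such $\theta$.

Take $\theta\equiv-1$. If $\sigma=0$, then $x_2(t)=e^tx_2(0)$ for every input. So the condition $\sigma_0>0$ cannot be dropped. If $\sigma\ne0$, the conditional Jensen inequality on each sampling interval gives $\EE|x_2(t)|\ge e^t|x_2(0)|$. So Theorem~\ref{th:moment}(i) fails for $p=1$.

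{\bf Example 3.} The plant
\[
 \dot x_1=u,\quad\dot x_2=x_1,\quad\d x_3=x_1\,\d W,\quad y=x
\]
is minimal, with $CGB\ne0$. A constant matrix $K$ in \eqref{controller} has $1+d$ rows, while the subspace $\{z:x_1=0\}$ has dimension $2+d$. So $K$ annihilates a nonzero vector of this subspace, which is then an equilibrium of \eqref{loop}. This is an obstruction of Brockett's type \cite{brockett}. It shows that the periodic gain in Theorem~\ref{th:moment} cannot in general be taken constant.

The restriction to one noise is also needed. Let $\dot x_1=u$ and $\d x_j=x_j\,\d t+x_1\,\d W_j$ for $j=2,3$, with independent $W_2,W_3$. No proper subspace contains $\im B$ and is invariant under all the coefficient matrices. But $e^{-t}(x_2,x_3)$ is a time-changed planar Brownian motion. From a nonzero initial point it cannot tend to zero, whatever the input.

\section{Conclusion and future work}

We have proved a separation principle for sampled-data output feedback of linear plants with one unmeasured multiplicative noise. Under Assumption~\ref{as:H}, only the unreachable and the unobservable parts limit the almost sure decay rate. The assumption covers generic plants and all plants whose noise matrix has rank one. The same conclusion holds in moments of order $p<1$, uniformly over bounded uncertainty in the drift and the nonvanishing intensity of the noise.

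Two questions remain open. First, we do not know whether Assumption~\ref{as:H} can be removed. It fails, for instance, for a minimal plant with $G$ invertible and $CGB=0$. Nonlinear controllers that use the quadratic variation of the output may be needed there. Second, our results describe what is possible and do not give a practical design. The nested limits of Section~III lead to very large gains and give no useful value of $h$. Example~2 shows that large rare excursions can be unavoidable. It would be valuable to find the best relation between gain, decay rate and sampling interval for a general output.

\section*{Appendix}

{\it Proof of Lemma~\ref{le:emul}:}
Let $\omega$ be the modulus of continuity of the periodic function $K$, and let $\oDt\le h<\min\{T,1\}$. Let $s_i$ be the first sampling instant not smaller than $iT$. Then $s_0=0$, $0\le s_i-iT\le h$ and $|s_{i+1}-s_i-T|\le h$.

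Since $s_i$ is a sampling instant, $z(t)=X_i(t)z(s_i)$ for $t\ge s_i$, where $X_i$ is the matrix solution of \eqref{loop} with $X_i(s_i)=I$. Write $\EE_i=\EE[\,\cdot\,|\,\ff_{s_i}]$. The coefficients are bounded. So the Doob and Gronwall inequalities give, for $t,t'\in[s_i,s_i+2T]$,
\begin{equation}\label{apriori}
 \EE_i\sup_t|X_i(t)|^2\le c,\quad
 \EE_i|X_i(t)-X_i(t')|^2\le c|t-t'| .
\end{equation}
Here and below, $c$ does not depend on $i$, on $h$, on the sampling sequence, on the noise, or on the changes in $A$ and $G$.

By periodicity, $|K(t_*)-K(t-s_i)|\le\omega(h)$. With \eqref{apriori}, this shows that $X_i(s_i+\cdot)$ solves \eqref{analog} for the shifted noise, up to additive errors in the drift and the diffusion. These errors, including those due to the changes in $A$ and $G$, have conditional mean square at most $c(h+\omega(h)^2)$. The Gronwall inequality and \eqref{apriori} yield
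\[
 \EE_i\,|X_i(s_{i+1})-\Phi_K^{s_i}|^2\le c\,(h+\omega(h)^2).
\]
By \eqref{cond}, for $h$ small enough,
\[
 \EE_i|X_i(s_{i+1})|^p\le[\Phi_K]_p+c\,(h+\omega(h)^2)^{p/2}\le e^{p\mu T}.
\]
Iterating, and using \eqref{apriori} once more,
\[
 \EE\sup_{s_i\le t\le s_{i+1}}|z(t)|^p\le c\,e^{p\mu iT}|z(0)|^p .
\]
This gives the first bound in \eqref{decay}. For every $\eps>0$, the Markov inequality and the Borel--Cantelli lemma show that a.s.\ $\sup_{s_i\le t\le s_{i+1}}|z(t)|\le e^{(\mu+\eps)iT}$ for all large $i$. This gives the second bound. \hfill$\Box$

\end{document}
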